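# A sparsification theorem for random linear programs and application to shortest paths and reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many transitions are needed to describe a large aging system. In a linear program with independent Weibull costs, we delete columns and rescale the remaining costs while keeping the means and the laws of the optimal values within $\varepsilon$. The number of columns that remain is governed by the expected number of columns that are optimal for some right-hand side. For shortest paths in any undirected graph on $n$ vertices, with a common shape parameter $\gamma\ge1$, a reweighted subgraph with $O(\varepsilon^{-2}n\log^{1+\gamma}n)$ edges preserves all passage times. We prove a matching lower bound. In particular, the optimal size for first-passage percolation with exponential weights is $\Theta(\varepsilon^{-2}n\log^2n)$.

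## 1. Introduction and motivations

The lifetime of a complex system is often the length of a shortest path in a graph with random edge lengths. This section explains why one would like to make such a graph smaller, and how far this can be done.

### 1.1. Problem statement

Chrétien and Corset [8] describe a system by a graph of degradation states, with a Weibull transition time on each arc. An inspection is acceptable if it takes place before the shortest path to the failed state has been completed. On an undirected graph, the same model describes damage or infection spreading between neighbouring components.

In [8], a lower bound on the expected length of this path is sought, because a large model can be too costly to simulate. Here we address the size of the model itself. A graph with $n$ vertices may have of order $n^2$ edges. Can it be replaced by a much smaller model of the same kind, again with independent Weibull transitions, that gives the same answers for every starting point and every target?

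### 1.2. Inspection times and sparse models

To set inspection times from the small model, we need it to reproduce, for all pairs of vertices,

- the expected passage time, within a factor $e^{\pm\varepsilon}$;
- the distribution function of the passage time, within $\varepsilon$ in probability and a factor $e^{\pm\varepsilon}$ in time.

For undirected graphs whose edges have arbitrary scales and a common shape $\gamma\ge 1$, we show that the number of edges required in the worst case has order exactly
$$\varepsilon^{-2}\,n\,(\log n)^{1+\gamma}.$$
The upper bound is Theorem 4.1, which also covers unequal shapes and gives algorithms. The lower bound, for small $\varepsilon\ge n^{-1/100}$, is Theorem 4.2. The upper bound comes from a result on arbitrary linear programs, Theorem 2.1. That result also applies to the acyclic graphs of [8], where the attainable size necessarily depends on the instance.

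Sparsifiers are known for cuts [4] and for electrical energies, where $O(n/\varepsilon^2)$ edges suffice [3]. For effective resistances, $n^{1+o(1)}/\varepsilon$ edges suffice [9]. Deterministic distances cannot be treated in this way: for small $\varepsilon$, a complete bipartite graph with unit lengths cannot lose a single edge. Sparse spanners therefore pay a large stretch [1], and so do their analogues for random subgraphs [19]. For spreading processes, sparsification by effective resistances [16] and by distance backbones [17] has been studied experimentally. We know of no earlier theorem giving a subquadratic model that preserves passage times within $1+\varepsilon$ on every graph.

Section 2 proves the general theorem and its converse. Section 3 bounds the parameter of that theorem for graphs. Section 4 constructs the reduced model and shows that its size is optimal.

## 2. Random linear programs

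Let $A$ be an $n\times m$ matrix with nonzero columns $a_1,\dots,a_m$, and consider
$$z(b)=\min\Big\{\sum_i c_i|x_i| \;:\; Ax=b,\ x\in\mathcal X\Big\}.\tag{1}$$
Here $\mathcal X=\mathbb R_+^m$ (standard form) or $\mathcal X=\mathbb R^m$ (two-sided form). The costs are independent, with
$$\mathbb P(c_i>t)=e^{-H_i(t)},\qquad H_i(t)=\lambda_it^{\gamma_i},\qquad 1\le\alpha\le\gamma_i\le\gamma .$$
We call $\lambda_i$ the rate and $\eta_i=\lambda_i^{-1/\gamma_i}$ the scale. A *reduced model* has the same shapes and new rates $\lambda_i'\ge0$, where rate zero means that the column is deleted. We write $\mathbb P'$ and $\mathbb E'$ for its law. Throughout, $C$ and $\delta$, with or without indices, denote positive constants depending only on $\gamma$.

The classical result on (1) is the inequality of Dyer, Frieze and McDiarmid (DFM) [11]. In standard form with exponential costs, it states that every feasible $x$ satisfies
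$$\mathbb E z(b)\le\max_{|S|\le n}\sum_{i\in S}\mathbb E[c_i]\,x_i .$$
Its proof, like that of the lower bound in [8], uses the fact that an unused cost is only known to exceed a threshold. We shall use this fact for all right-hand sides at once.

We first need a standard closure argument for aging distributions (compare [2]).

**Lemma 2.1.** *Let $g\ge0$ be a nondecreasing function of $c$ with $g(sc)=sg(c)$ for $s>0$. For $u>0$ and integers $k\ge1$,*
$$\mathbb P(g>k^{1/\alpha}u)\le \mathbb P(g>u)^k .$$
*In particular, $\mathbb Eg^r\le C(\mathbb Eg)^r$ for $1\le r\le2\gamma$.*

**Proof.** The coordinatewise minimum $c^*$ of $k$ independent copies of $c$ has the law of $(k^{-1/\gamma_i}c_i)_i$, and this vector dominates $k^{-1/\alpha}c$. If $g(c^*)>u$, then $g>u$ for all $k$ copies. For the moments, take $u=2\mathbb Eg$. $\square$

Put $\zeta_i=z(a_i)$, and let $\theta_i\in(0,\infty]$ be the value of the same program without column $i$. A representation of $a_i$ with $x_i\ge1$ costs at least $c_i$. One with $x_i<1$ costs at least $|x_i|c_i+(1-x_i)\theta_i$. Hence
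$$\zeta_i=\min(c_i,\theta_i).$$
Replacing columns by their cheapest representations gives two further facts.

- The function $z$ does not depend on $c_i$ as long as $c_i\ge\theta_i$.
- The value $z(b)$ is unchanged if $c$ is replaced by $\zeta=(\zeta_1,\dots,\zeta_m)$ in (1).

**Definition 2.1.** Column $i$ is *essential* if $\zeta_i=c_i$. Let $p_i$ be the probability of this event, and let $\Phi=\sum_ip_i$.

The term is borrowed from McGeoch [15]. Optimal solutions use only essential columns, whatever $b$ is, so $\Phi\ge1$.

**Lemma 2.2.** *We have $p_i=\mathbb E\big[1-e^{-H_i(\theta_i)}\big]=\mathbb EH_i(\zeta_i)$. Consequently*
$$\lambda_i(\mathbb E\zeta_i)^{\gamma_i}\le p_i\le C\lambda_i(\mathbb E\zeta_i)^{\gamma_i}.$$

**Proof.** The variable $\xi=H_i(c_i)$ is standard exponential and independent of $\theta_i$, and $\mathbb P(\xi\le h)=1-e^{-h}=\mathbb E\min(\xi,h)$. The two bounds follow from Jensen's inequality and Lemma 2.1. $\square$

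**Definition 2.2.** A *lifetime* is a variable $T=\varphi(\zeta)$, where $\varphi:(0,\infty)^m\to(0,\infty)$ is nondecreasing and $\varphi(s\zeta)=s\varphi(\zeta)$ for $s>0$. A reduced model is *$\varepsilon$-faithful* for $T$ if $e^{-\varepsilon}\le\mathbb E'T/\mathbb ET\le e^\varepsilon$ and, for all $t>0$,
$$\mathbb P(T\le e^{-\varepsilon}t)-\varepsilon\le\mathbb P'(T\le t)\le\mathbb P(T\le e^{\varepsilon}t)+\varepsilon.\tag{2}$$

Each feasible value $z(b)$ with $b\ne0$ is a lifetime. So are sums, minima and maxima of lifetimes.

Fix $0<\varepsilon\le1/2$. By a *statistic* we mean either a lifetime or a function
$$f_{T,t}=1+\min\big(1,\ \varepsilon^{-1}\log^+(T/t)\big),$$
where $T$ is a lifetime. Every statistic $f$ is a positive nondecreasing function of $\zeta$. In every model where $\zeta$ is finite, it satisfies
$$f(sc)\le s^{1/\varepsilon}f(c)\quad(s\ge1),\qquad\qquad \mathbb Ef^2\le C(\mathbb Ef)^2.\tag{3}$$
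Let $F=\mathbb Ef$. Let $F_i^+$ be the mean of $f$ when $\lambda_i$ is doubled, and $F_i^-$ its mean when column $i$ is deleted. Define $u_i$ and $v_i$ by
$$F_i^+=(1-u_i)F,\qquad F_i^-=(1+u_i+v_i)F .$$
If a fair coin decides between doubling and deleting, then $u_i$ measures the noise and $v_i$ the bias. The next proposition controls both.

**Proposition 2.1.** *Consider a model in which $\zeta$ is finite. Indices range over the columns that have not been deleted.*

*a. We have $\sum_iu_i^2/p_i\le C$.*

*b. Let $N\ge\max(m,10)$ and $1/N\le p\le\delta_0(\log N)^{-\gamma/\alpha}$, with $\delta_0$ small enough. Let $\Lambda$ be a set of columns with $p_i\le p$. For $i\in\Lambda$, deleting column $i$ leaves $\zeta$ finite, $u_i,v_i\ge0$, and $u_i+v_i\le Cp$. Moreover,*
$$\sum_{i\in\Lambda}v_i\le C\varepsilon^{-1}p(\log N)^{\gamma/\alpha}.$$

**Proof.** a. Set $R_i=2e^{-H_i(\zeta_i)}$ if column $i$ is essential, and $R_i=e^{-H_i(\zeta_i)}$ otherwise. Write $\mathbb E^{(i)}$ for expectation after doubling $\lambda_i$. Doubling multiplies the density of $c_i$ at $x$ by $2e^{-H_i(x)}$. Given the other costs, it multiplies the probability of $\{c_i>\theta_i\}$ by $e^{-H_i(\theta_i)}$. Therefore
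$$\mathbb E^{(i)}G=\mathbb E[GR_i]\tag{4}$$
for every integrable $G$ that is constant in $c_i$ on $(\theta_i,\infty)$. Taking $G=1$ gives $\mathbb ER_i=1$, whatever the other rates are.

For $j\neq i$, the variable $R_j$ is a function of $\zeta_j$ and $c_j$, so (4) applies to it. Thus $\mathbb E[R_iR_j]=\mathbb E^{(i)}R_j=1$, and the variables $R_i-1$ are orthogonal. Also,
$$\mathbb E(R_i-1)^2\le p_i+\mathbb E\big(1-e^{-H_i(\theta_i)}\big)^2\le2p_i .$$
By (4), $\mathbb E[f(R_i-1)]=-u_iF$. Bessel's inequality and (3) now give part a.

b. Let $i\in\Lambda$ and $X_i=H_i(\theta_i)$. By Lemma 2.2, $\mathbb P(X_i>4p)\le p/(1-e^{-4p})\le1/2$. Lemma 2.1, applied to $\theta_i$, yields
$$\mathbb P\big(X_i>4pk^{\gamma/\alpha}\big)\le2^{-k}\qquad(k=1,2,\dots).\tag{5}$$
Hence $\theta_i<\infty$, so the deletion leaves $\zeta$ finite, and $\|X_i\|_2\le Cp$.

Fix the other costs, and let $g(x)$ be the value of $f$ when $c_i=x$. This function is nondecreasing. For $x\ge\theta_i$ it equals the value $f_i^-$ of $f$ after deletion. If the rate is multiplied by $\rho\in\{0,1,2\}$, the conditional mean of $f$ is $g(0+)+\int_0^{\theta_i}e^{-\rho H_i}dg$. It follows that $u_i\ge0$ and
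$$F_i^--F=\mathbb E\int_0^{\theta_i}(1-e^{-H_i})\,dg,\qquad v_iF=\mathbb E\int_0^{\theta_i}(1-e^{-H_i})^2\,dg .$$
By the Cauchy–Schwarz inequality and (3), the first quantity is at most $\mathbb E[X_if_i^-]\le CpF_i^-$. For small $\delta_0$, this gives $F_i^-\le2F$ and $u_i+v_i\le Cp$.

For the second quantity, take $k=\lceil4\log_2N\rceil$ and $h=4pk^{\gamma/\alpha}\le1$. When $X_i\le h$, the integrand is at most $H_i^2\le ehH_ie^{-H_i}$. When $X_i>h$, the integral is at most $f_i^-$. So (3) and (5) give
$$v_iF\le eh\,\mathbb E\int H_ie^{-H_i}dg+CFN^{-2}.$$
Monotonicity and (3) show that $f$ is locally Lipschitz and that $\sum_ic_i\partial_if\le f/\varepsilon$ almost everywhere. The density of $c_i$ is $\gamma_iH_i(x)e^{-H_i(x)}/x$, so
$$\sum_i\mathbb E\int H_ie^{-H_i}dg=\sum_i\gamma_i^{-1}\mathbb E[c_i\partial_if]\le F/\varepsilon .$$
We conclude by summing over $\Lambda$ and using $mN^{-2}\le p$. $\square$

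We can now describe the reduction. Take numbers $\ell_i\ge\mathbb E\zeta_i$ for the original model, and put
$$W=\max\Big(1,\ \sum_i\lambda_i\ell_i^{\gamma_i}\Big).$$
By Lemma 2.2, the choice $\ell_i=\mathbb E\zeta_i$ gives $W\le\Phi$.

**Procedure.** While the number $r$ of surviving columns exceeds a target $M$, repeat the following steps.

1. Let $\Lambda$ consist of the $\lceil r/2\rceil$ surviving columns with the smallest weights $w_i=\lambda_i\ell_i^{\gamma_i}$, computed with the current rates.
2. Choose $i\in\Lambda$ uniformly at random. Delete it or double its rate, each with probability $1/2$.

The analysis of repeated sparsification by a single stopped martingale follows the approach of [13] for Laplacians.

**Theorem 2.1.** *Consider any program (1), in either form.*

*a. Let $T_1,\dots,T_k$ be lifetimes, let $0<\varepsilon\le1/2$, and put $N=10(m+k)/\varepsilon$ and*
$$M=\big\lceil C_2W\varepsilon^{-2}(\log N)^{\gamma/\alpha}\big\rceil .$$
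*If $C_2$ is large enough, then with probability at least $2/3$ the procedure returns a model that is $\varepsilon$-faithful for all the $T_j$. In particular, $C\Phi\varepsilon^{-2}(\log N)^{\gamma/\alpha}$ columns suffice.*

*b. Conversely, the program has a reduced model with at least $\delta\Phi$ columns that cannot be reduced further: no reweighting of a proper subset of its columns preserves all its means $\mathbb E\zeta_i$ within a factor $2$.*

**Proof.** a. A level set of a lifetime meets each ray from the origin at most once, so lifetimes have no atoms. For each $T$ in the list, choose $t_j$ with $\mathbb P(T\le t_j)=j\varepsilon$, for $1\le j<1/\varepsilon$. We follow at most $N$ statistics: the $\zeta_i$, the given lifetimes, and the functions $f_{T,t}$ with $t=t_j$ or $t=e^{-\varepsilon}t_j$.

For each such $f$, let $Y_f$ be the logarithm of the ratio of its current mean to its original mean. For the analysis, stop the procedure as soon as $\sum_iw_i>10W$ or some $|Y_f|>\varepsilon$. The sum of the weights is a nonnegative martingale, so the first event has probability at most $1/10$.

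Before stopping, every $i\in\Lambda$ has $w_i\le20W/r$, and the current mean of $\zeta_i$ is at most $2\ell_i$. Lemma 2.2, applied to the current model, gives $p_i\le p:=C_1W/r$, where we take $C_1\ge1$. Since $M<r\le m$, Proposition 2.1 applies if $C_2$ is large.

Fix $f$ and $\tau=\pm3\varepsilon^{-1}\log N$. One step multiplies $e^{\tau Y_f}$ by $(1-u_i)^\tau$ or by $(1+u_i+v_i)^\tau$. For large $C_2$ we have $|\tau|(u_i+v_i)\le1/4$. Both factors are then at least $1/2$, and by Taylor's formula their average is at most $1+C|\tau|v_i+C\tau^2u_i^2$. Averaging over $i\in\Lambda$ and using both parts of Proposition 2.1, we find that the expected factor is at most
$$1+B/r^2,\qquad B=CW\varepsilon^{-2}(\log N)^{1+\gamma/\alpha}.$$
The constant in $B$ does not depend on $C_2$. We may therefore assume that $8B/M\le\log N$ and $8B/M^2\le1$.

A deletion multiplies $e^{-8B/r}$ by at most $1-4B/r^2$. Hence the expected factor by which $\exp(\tau Y_f-8B/r)$ changes in one step is at most
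$$1+\frac{B}{r^2}-\frac12\cdot\frac12\cdot\frac{4B}{r^2}=1 .$$
The stopped process is thus a nonnegative supermartingale, with initial value at most $1$. By the maximal inequality, $\tau Y_f$ ever exceeds $3\log N$ with probability at most $N^{-3}e^{8B/M}\le N^{-2}$. Summing over $f$ and both signs, we see that the procedure is stopped with probability at most $1/10+2/N<1/3$.

Otherwise, all the means are preserved within $e^{\pm\varepsilon}$. In particular, the mean of each $f_{T,t}$ changes by at most $3\varepsilon$. Since $\mathbf 1_{\{T>e^\varepsilon t\}}\le f_{T,t}-1\le\mathbf 1_{\{T>t\}}$, we obtain
$$\mathbb P'(T\le e^{\varepsilon}t_j)\ge(j-3)\varepsilon,\qquad\mathbb P'(T\le e^{-\varepsilon}t_j)\le(j+3)\varepsilon .$$
By monotonicity, (2) holds with additive error $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ only changes $C_2$.

b. Let $\mu_i$ be a median of $\theta_i$. Lemmas 2.1 and 2.2 give $p_i\le\mathbb EH_i(\theta_i)\le CH_i(\mu_i)$. For a large constant $D$, keep each column independently with probability $q_i=p_i/D$, and give it rate $\lambda_i/q_i$. Its new scale then satisfies $200\eta_i'\le\mu_i$.

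By convexity, $1-q_i+q_ie^{-H_i/q_i}\ge e^{-H_i}$. So, after averaging over the selection, the new costs are stochastically larger than the old ones, and the new threshold satisfies $\theta_i'\ge\mu_i$ with probability at least $1/2$. Consequently, with probability at least $1/3$ over the selection of the other columns,
$$\mathbb P'(\theta'_i\ge200\eta_i')\ge1/4.\tag{6}$$
Some selection therefore keeps at least $\Phi/(3D)$ columns satisfying (6). Delete all other columns, which preserves (6). Each remaining column has $\eta_i'/(4e)\le\mathbb E'\zeta_i\le\eta_i'$.

Suppose that a further reduction preserves these means within a factor $2$. Its scales must satisfy $\eta_j''\ge\eta_j'/(8e)$. If it deletes column $i$, then (6) shows that the mean of $\zeta_i$ becomes at least $50\eta_i'/(8e)>2\eta_i'$, a contradiction. $\square$

Thus, for a fixed matrix and accuracy, the worst-case number of columns needed to preserve the means $\mathbb E\zeta_i$ equals the largest possible value of $\Phi$, up to a power of $\log m$. Non-redundancy plays a similar role in the sparsification of codes [6].

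For two-sided programs, $\Phi$ is bounded in terms of the number of constraints alone. By concavity of $1-e^{-h}$, for every $R\ge1$,
$$\Phi\le R^\gamma\;\mathbb E\,\#\{i:\ Rc_i<\theta_i\}.\tag{7}$$

**Proposition 2.2.** *Every two-sided program satisfies $\Phi\le(2n)^{1+\gamma/2}$.*

**Proof.** We use a leverage argument, as for volumetric spanners [5]. Take any $2n$ columns. The linear relations among the vectors $a_j/c_j$ form a space of dimension at least $n$. The orthogonal projector $\Pi$ onto this space therefore has a diagonal entry $\Pi_{ii}\ge1/2$.

The relation $x=\Pi e_i$ satisfies $\sum_{j\ne i}x_j^2=x_i-x_i^2\le x_i^2$, so $\sum_{j\ne i}|x_j|\le\sqrt{2n}\,x_i$. Solving this relation for $a_i$ gives $\theta_i\le\sqrt{2n}\,c_i$. Hence the count in (7), with $R=\sqrt{2n}$, is less than $2n$. $\square$

## 3. Random shortest paths

### 3.1. Linear programming formulation

Let $A$ be the incidence matrix of a graph with $n$ vertices and $m$ edges. We use the standard form for a directed graph and the two-sided form for an undirected one. In both cases the passage time from $s$ to $t$ is $d(s,t)=z(e_t-e_s)$. For an edge $e$ from $u$ to $v$, we have $\zeta_e=d(u,v)$, and $e$ is essential exactly when it lies on some shortest path.

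Theorem 2.1 therefore applies to every acyclic degradation graph, with that graph's own value of $\Phi$. For example, suppose that the states are ordered and that every forward jump has a standard exponential duration. Two states $k$ steps apart are joined by $k-1$ disjoint paths of two arcs, so their mean distance is $O(k^{-1/2})$. Lemma 2.2 gives $\Phi=O(n^{3/2})$.

No subquadratic bound holds for all acyclic graphs. If a complete bipartite graph is oriented from one side to the other, every arc is indispensable.

### 3.2. A DFM bound for all pairs

Undirected graphs behave much better. The number of essential edges has been computed for the complete graph [12] and studied for random block models [10]. The girth argument for spanners [1] gives a bound for every graph.

**Proposition 3.1.** *Every undirected graph satisfies*
$$\sum_e\lambda_e(\mathbb E\zeta_e)^{\gamma_e}\le\Phi\le2n\,(2\log_2n+1)^\gamma .$$

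**Proof.** The first inequality is Lemma 2.2. Let $R=2\log_2n+1$. The edges with $Rc_e<\theta_e$ contain no cycle of at most $R+1$ edges, because the longest edge of such a cycle would have $\theta_e\le Rc_e$. On the other hand, any $2n$ edges contain a subgraph of minimum degree at least $3$, in which breadth-first search finds such a cycle. So fewer than $2n$ edges are counted in (7). $\square$

It is observed in [8] that, for a single pair of vertices, the DFM bound at a deterministic shortest path returns only the trivial estimate. Proposition 3.1 gives a useful version for many pairs. Suppose that the costs are exponential and that demands $r_k$ between pairs $(s_k,t_k)$ can be routed with total edge loads $x_e$. Then
$$\sum_kr_k\,\mathbb Ed(s_k,t_k)\le\sum_ex_e\,\mathbb E\zeta_e\le2n(2\log_2n+1)\max_e\mathbb E[c_e]\,x_e .$$
On the complete graph with unit rates this yields $\mathbb Ed(s,t)=O(\log n/n)$, which is the correct order [12].

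## 4. Application to reliability

From now on the graph is simple, connected and undirected. If damage starts at $s$, component $v$ fails at time $d(s,v)$. The failure time of any coherent system built from the other components is obtained from these times by minima and maxima, so it is a lifetime in the sense of Definition 2.2.

### 4.1. The reduced model

**Theorem 4.1.** *Let the edges have independent Weibull lengths, with arbitrary scales and with shapes in $[\alpha,\gamma]$, where $\alpha\ge1$. Let $0<\varepsilon\le1/2$.*

*a. There is a reduced model with at most*
$$C\varepsilon^{-2}n(\log n)^{\gamma+\gamma/\alpha}$$
*edges that is $\varepsilon$-faithful for all the passage times $d(s,t)$, $s\ne t$, and for any $n^{10}$ further lifetimes chosen in advance. For a common shape, the exponent is $1+\gamma$.*

*b. With unit-cost real arithmetic, such a model can be found with probability at least $1/2$ in expected polynomial time. If a further factor $(C\log n)^\gamma$ is allowed in its size, the expected time is $m(\log n)^{O(1)}$.*

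**Proof.** a. We may assume $\varepsilon\ge1/n$, since otherwise no edge needs to be deleted. Then $\log N=O(\log n)$ in Theorem 2.1.a, and Proposition 3.1 bounds $\Phi$.

b. Draw $C\log n$ independent cost vectors, and take the empirical median of each $\zeta_e$. With probability at least $9/10$, all these medians lie between the corresponding first and third quartiles. By Lemma 2.1 and Markov's inequality, both quartiles are within a constant factor of $\mathbb E\zeta_e$. Multiplying by a constant gives $\mathbb E\zeta_e\le\ell_e\le C\,\mathbb E\zeta_e$, so $W\le C\Phi$. The procedure takes at most $2m$ steps in expectation, each costing $O(\log n)$ with a balanced search tree.

For the faster version, replace exact distances by the oracle of Thorup and Zwick [18]. With its parameter set to $\lceil\log n\rceil$, it is built in expected time $m(\log n)^{O(1)}$ and answers each query in time $O(\log n)$, overestimating by a factor $O(\log n)$ at most. This gives $W\le(C\log n)^\gamma\Phi$. $\square$

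By (2), if an inspection at time $t$ has risk at most $\pi$ of coming too late in the reduced model, then an inspection at time $e^{-\varepsilon}t$ has risk at most $\pi+\varepsilon$ in the true system. For the shapes in $[1,2]$ considered in [8], $O(\varepsilon^{-2}n\log^4n)$ edges suffice.

Effective resistances bound exponential passage times from below [14], but they cannot replace the numbers $\ell_e$. Join $u$ and $v$ by $k$ disjoint paths of $k$ edges of rate $1$, and by one edge of rate $1/k$. Deleting that edge changes every electrical energy by a factor $1+O(1/k)$. Yet it raises $\mathbb Ed(u,v)$ from $(1-1/e+o(1))k$ to $(1+o(1))k$.

### 4.2. The lower bound

In Theorem 4.1, the factor $\log^\gamma n$ comes from a girth bound and the last logarithm from a union bound. Both factors are needed at the same time, even if only the means are to be preserved and new vertices and edges are allowed.

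**Theorem 4.2.** *Fix $\gamma\ge1$. For all large $n$ and all $n^{-1/100}\le\varepsilon\le\delta$, there is a connected network on $n$ vertices, with independent Weibull edges of shape $\gamma$, that has the following property. Every network with independent edges of this shape that contains these vertices, and reproduces their mean distances within $e^{\pm\varepsilon}$, has at least*
$$\delta\,\varepsilon^{-2}n(\log n)^{1+\gamma}$$
*edges.*

**Proof.** We build many networks that can be told apart by their mean distances, and then count, as is done for cuts in [7].

Let $q$ be a large prime and $K$ an integer with $\log q\le K\le q$. Both are chosen in Step 5. Put
$$\Delta=\lceil(\log q)^{3/2}\rceil,\qquad\beta=2\log q,\qquad\kappa=\Gamma(1+\gamma)\beta^{-\gamma},\qquad\sigma=1/(8\kappa).$$
Let $L\in[q^{10},2q^{10}]$ be a multiple of $Kq\Delta$, and let $Q\in[\sigma L/2,\sigma L]$ be a prime.

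*Step 1: words and tests.* Let $U=S\times\mathbb F_q$, where $S\subset\mathbb F_q$ has $K$ elements. A *word* is the graph $I\subset U$ of a polynomial of degree less than $K/2$. There are at least $q^{K/2}$ words. Two of them differ in more than $K/2$ positions, and a uniformly random word contains a given point of $U$ with probability $1/q$.

We claim that there are $q^3$ sets $A_s\subset U$, one of them equal to $U$, such that any two words $I\ne I'$ satisfy
$$\big|\,|A_s\cap I|-|A_s\cap I'|\,\big|\ge\delta_1\sqrt{K\log q}\quad\text{for some }s.\tag{8}$$
Indeed, for a uniformly random set, the difference has law $\mathrm{Bin}(2r,1/2)-r$ with $K/2<r\le K$. Since $K\ge\log q$, the standard lower bound on binomial tails shows that it reaches the required size with probability at least $1/q$, if $\delta_1$ is small. For $q^3-1$ independent sets, (8) thus fails for some pair with probability at most $q^{2K}e^{-q^2/2}<1$.

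*Step 2: the networks.* A *link* is a path of $\Delta$ identically distributed edges whose total length has mean $1$. A *port* is a vertex joined to $\Delta$ *leaves* of its own by edges of rate $1$, called *legs*. We use two kinds of blocks, each with $L$ leaves.

- A *left block* has one *hub* for each point of $U$. Each hub is linked to $L/(Kq\Delta)$ ports of its own. The block also has $q^3$ *test vertices*, and test vertex $s$ is linked to the hubs in $A_s$.
- A *right block* $Y$ has a single hub $r_Y$, linked to $L/\Delta$ ports.

Take one left block for each point of $\mathbb F_Q^2$ and one right block for each non-vertical line. Call two blocks adjacent if the point lies on the line. Every block has $Q$ neighbours, two blocks have at most one common neighbour, and there are $Q^3$ adjacent pairs. Join an extra vertex $o$ to every test vertex and every right hub by two consecutive links.

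Assign a word $I_{XY}$ to each adjacent pair, with $X$ on the left. Join each of the $L/q$ leaves of $X$ below the hubs in $I_{XY}$ to each leaf of $Y$, by a *weak edge* of rate $q/L^2$. These edges form the *bundle* $XY$. Its total rate is $1$, of which $1/K$ belongs to each hub in $I_{XY}$.

Call the assignment *balanced* if every left hub lies in at most $2Q/q$ of the words of its block. By Chernoff's bound, at least half of all assignments are balanced, and we consider only these. The weak edges at any leaf then have total rate at most $2\sigma$. Those belonging to one bundle have total rate at most $q/L$.

*Step 3: only one bundle matters.* Fix adjacent blocks $X,Y$ and a test vertex $s$ of $X$. A *detour* is a simple path from a port of $X$ to a port of $Y$ that consists of legs and at least two weak edges. We claim that
$$\mathbb P(\text{some detour has length at most }2)\le Cq^{-4}.\tag{9}$$

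Give each edge the weight $\mathbb Ee^{-\beta c_e}\le\kappa\lambda_e$, and give a path the product of its edge weights. Apart from its first and last legs, a detour is a sequence of *moves*. A move is a weak edge, possibly preceded by two legs through a port. Since $\Delta\kappa^2\le1$ for large $q$, the moves from a given leaf have total weight at most $2\cdot2\sigma\kappa=1/2$. The moves through a prescribed bundle have total weight at most $2\kappa q/L\le q/L$.

Consider a detour with $k$ moves. Its last move enters $Y$, so the bundle used is determined by the leaf where that move starts. If the detour also enters $Y$ at one of the $k-1$ earlier moves, the same holds for that move. If it does not, the last two moves start in a right block $Z\ne Y$ and pass through the unique common neighbour of $Z$ and $Y$. In every case, two moves use prescribed bundles.

There are $L$ possible first leaves, so the total weight of all detours is at most
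$$L\sum_{k\ge2}k\,2^{-(k-2)}(q/L)^2\le Cq^2/L .$$
Markov's inequality, with $e^{2\beta}=q^4$, proves (9).

By Chernoff's bound, a given link has length outside $[0.95,1.05]$ with probability at most $2e^{-\delta\Delta}$. Hence, with probability $1-O(q^{-4})$, all links have length in this interval and all detours are longer than $2$.

On this event, the route through $o$ shows that a shortest path from $s$ to $r_Y$ has length at most $4.2$. It therefore contains at most four links. If it visits $o$, it is that route. Otherwise it uses two links to reach a port of $X$ and one link to enter $r_Y$, and any further visit to a hub would cost two more links. Its middle part thus consists of legs and weak edges and has length less than $2$. So it contains exactly one weak edge.

It follows that the shortest path lies in the subnetwork formed by the route through $o$, the links from $s$ to the hubs in $A_s\cap I_{XY}$, the trees below these hubs, their weak edges to $Y$, and the block $Y$. The mean distance in this subnetwork is a function $\psi(j)$ of $j=|A_s\cap I_{XY}|$ alone. Both distances are always bounded by the length of the route through $o$, so the Cauchy–Schwarz inequality gives
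$$|\mathbb Ed(s,r_Y)-\psi(j)|\le Cq^{-2},\qquad\mathbb Ed(s,r_Y)\le4.\tag{10}$$

*Step 4: the means determine the words.* Add one hub to a subnetwork with $j<K$ hubs. With probability at least $\delta/K$, all of the following hold:

- the shortest new weak edge and the two legs at its ends each have length at most $0.1$;
- all the old weak edges are longer than $1$;
- all links have length in $[0.95,1.05]$.

The distance then drops from at least $3.8$ to at most $3.45$. It never increases, so $\psi(j)-\psi(j+1)\ge\delta_2/K$. By (8) and (10), two distinct balanced assignments differ in some mean $\mathbb Ed(s,r_Y)$ by at least
$$\delta_1\delta_2\sqrt{(\log q)/K}-Cq^{-2}.\tag{11}$$

*Step 5: counting.* The networks have at most $7Q^2L\le56\sigma^2q^{30}$ vertices. Let $q$ be the largest prime for which the last quantity is at most $n$, and attach pendant vertices to $o$ to reach exactly $n$ vertices. By Bertrand's postulate, $n\le CQ^2L$ and $\log n\le C\log q$. Therefore
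$$Q^3\ge\tfrac12\sigma Q^2L\ge\delta\, n(\log n)^\gamma .$$

Suppose that each of our networks is approximated by one with at most $M\le n^2$ edges. In each approximating network, truncate the scales to $[n^{-10},n^{10}]$ and round them to powers of $e^\varepsilon$. This changes every mean $\mathbb Ed(s,r_Y)$ by $O(\varepsilon)$, for the following reasons.

- Lowering the large scales matters only if a modified edge is shorter than $n^5$, or if the distance exceeds $n^5$. This event has probability $O(n^{-3})$, so its effect on the mean is $O(n^{-3/2})$ by Lemma 2.1 and the Cauchy–Schwarz inequality.
- Raising the small scales adds at most $n^{-8}$ to the mean.
- Rounding changes the mean by a factor at most $e^{\varepsilon}$.

Up to relabelling the new vertices and discarding isolated ones, there are at most $n^{6M}$ rounded networks.

Take $K=\lfloor\delta_3\varepsilon^{-2}\log q\rfloor$, which lies in $[\log q,q]$ for the stated range of $\varepsilon$. If $\delta_3$ is small enough, (11) shows that distinct balanced assignments have distinct rounded networks. Hence
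$$n^{6M}\ge\tfrac12q^{KQ^3/2},$$
and so $M\ge\delta KQ^3\ge\delta'\varepsilon^{-2}n(\log n)^{1+\gamma}$. $\square$

The same count shows that any data structure returning all mean passage times within $e^{\pm\varepsilon}$ needs $\Omega(\varepsilon^{-2}n\log^{2+\gamma}n)$ bits.

## 5. Conclusion and perspectives

The expected number of essential columns determines, up to logarithmic factors and in the worst case over the rates, how far a random linear program can be reduced. For undirected networks with a common Weibull shape, the optimal size is $\Theta(\varepsilon^{-2}n\log^{1+\gamma}n)$.

Two questions are left open. For unequal shapes, we do not know whether the exponent $\gamma+\gamma/\alpha$ can be lowered to $\gamma+1$. Theorem 4.1 also treats only polynomially many lifetimes, and it would be interesting to know whether a nearly linear number of edges can preserve $\mathbb Ez(b)$ for all right-hand sides $b$ simultaneously.
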